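# A Free and Fair Economy with a Moving Reference Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free and fair economy of Demeze-Jouatsa, Pongou and Tondji, agents are paid their Shapley contributions to output, measured from a fixed reference point. The only equilibrium may then produce an arbitrarily small share of the optimum. We ask what happens when each period's outcome becomes the next period's reference point. Agents are myopic, action sets are finite, and output is nonnegative. If an equilibrium is played in every period, each with probability bounded away from zero, then output never falls and almost surely reaches a guaranteed share of the optimum. This share is $1/(nH_n)$ with $n$ agents, where $H_n$ is the harmonic number, and $2/3$ for monotone submodular technologies. When agents interact in groups of at most $k$, it is an explicit constant $1/R_k\sim 2/(k^2\ln k)$, independent of $n$. All three constants are sharp. If each period's outcome is instead drawn from the stationary law of logit learning, a dichotomy appears as the noise vanishes. With pairwise interactions, the stochastically stable reference points are exactly the optimal outcomes. Once three agents can interact, the three constants above are again sharp. The dichotomy survives every flat tax rate below one.

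**Keywords**: Shapley pay scheme; Reference point; Potential games; Stochastic stability; Efficiency; Teamwork.

> *"In commerce bygones are for ever bygones."* (Jevons, 1871)

## 1 Introduction

A contribution is always measured against some baseline. Demeze-Jouatsa, Pongou and Tondji (2021), henceforth DPT, make this explicit. In their *free and fair economy*, agents choose actions non-cooperatively, and the change in output relative to a *reference point* is divided by the Shapley value. DPT show that a pure equilibrium always exists and that it may be inefficient. They also show that an optimal outcome becomes an equilibrium if it is itself chosen as the reference point.

That remedy requires someone to know the optimum. A simpler baseline is whatever was done last period. This suggests two questions.

- **A:** If the reference point follows the status quo, how much output is guaranteed in the long run?
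- **B:** When does the economy find an optimal reference point by itself?

Our first result is that output never falls along a path of equilibria. If every equilibrium is played with probability bounded away from zero, the path eventually stays among reference points that we call *settled* (Theorem 1).

We then answer Question A for nonnegative technologies (Theorems 2 and 3). A settled point produces at least $1/(nH_n)$ of the optimum. If output is a sum of terms that each involve at most $k$ agents, the guarantee does not deteriorate with the size of the economy. It is $1/9$ for $k=2$ and $1/10$ for $k=3$, and we find its exact value for every $k$. No monotonicity or concavity is needed. With a fixed reference point the guarantee is zero, even for two agents. For monotone submodular technologies we obtain exactly $2/3$, whereas Shapley sharing from the inactive profile guarantees only $1/2$, even at its best equilibrium.

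For Question B, we let agents make rare logit mistakes while play adjusts within each period. If interactions are pairwise, the economy spends almost all of its time at optimal reference points (Theorem 4). Three-way interactions remove this benefit entirely in the worst case. There are technologies in which mistakes carry the economy from the optimum down to the guarantees of Question A (Theorem 5). With three agents, long-run output can be arbitrarily close to $2/11$ of the optimum.

We extend the dichotomy to DPT's economies with social justice (Theorem 6). We also apply it to teams with private effort costs and pairwise interactions, where a budget-balanced scheme that ignores the costs selects the first best in the long run.

Section 2 presents the model. Sections 3 and 4 treat convergence and efficiency. Section 5 adds mistakes, Section 6 adds taxation, and Section 7 gives the application. Section 8 discusses related work, and Section 9 concludes. Two longer proofs are in the Appendix.

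## 2 A free and fair economy with a moving reference point: definitions

### 2.1 Technologies and pay

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ has a finite action set $X_i$, and $X=\times_i X_i$. A *technology* is a function $f:X\to\mathbb R_+$. We write $f^*=\max f$ and call $x$ *optimal* if $f(x)=f^*$. Let $H_n=\sum_{j=1}^n 1/j$, with $H_0=0$.

**Definition 1.** A technology has *order $k$* if it is a sum of real functions, each depending on the actions of at most $k$ agents. It is *pairwise* if it has order 2. It is *submodular* if $f(x)=F(\{(i,x_i):i\in N\})$ for some nonnegative, nondecreasing, submodular function $F$ on sets of agent–action pairs.

Given a reference point $o\in X$, let $(x_S,o_{-S})$ be the profile in which the members of $S$ play as in $x$ and the others play as in $o$. Agent $i$'s pay at $x$ is
$$u_i^o(x)=\frac{f(o)}n+\sum_{S\ni i}w_S\big[f(x_S,o_{-S})-f(x_{S\setminus i},o_{-(S\setminus i)})\big],\qquad w_S=\frac{(|S|-1)!\,(n-|S|)!}{n!}.$$
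This is the Shapley pay scheme of DPT (Section 5.2). Payments sum to $f(x)$. We denote the resulting strategic form game by $G(o)$. *Equilibrium* always means pure Nash equilibrium.

### 2.2 The potential

Let each agent independently *switch* from $o_i$ to $x_i$ with probability $t$, and let $g_{o,x}(t)$ be the expected output. This polynomial is nonnegative on $[0,1]$, with $g_{o,x}(0)=f(o)$ and $g_{o,x}(1)=f(x)$. Its degree is at most $k$ if $f$ has order $k$. Define
$$P_o(x)=\int_0^1\frac{g_{o,x}(t)-f(o)}{t}\,dt=\sum_{S\ne\emptyset}w_S\big[f(x_S,o_{-S})-f(o)\big].\tag{1}$$
The two expressions agree because $w_S=\int_0^1t^{|S|-1}(1-t)^{n-|S|}dt$. The weights sum to $H_n$, and $w_N=1/n$.

The function $P_o$ is the potential of Hart and Mas-Colell (1989), written with the multilinear extension of Owen (1972). The following fact is known; see Ui (2000).

**Lemma 1.** *We have $u_i^o(x)=f(o)/n+P_o(x)-P_o(o_i,x_{-i})$. Hence $P_o$ is an exact potential for $G(o)$, its maximizers are equilibria, and*
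$$f(x)-f(o)=\sum_{i\in N}\big[P_o(x)-P_o(o_i,x_{-i})\big].\tag{2}$$

*Proof.* Subtract the two sums given by (1). The terms with $i\notin S$ cancel, and the others give $u_i^o(x)-f(o)/n$. Summing over $i$ gives (2). ∎

### 2.3 Moving the reference point

**Definition 2.** An *equilibrium path* is a possibly random sequence $o^0,o^1,\dots$ in which $o^{\tau+1}$ is an equilibrium of $G(o^\tau)$. It is *regular* if, for some $\delta>0$ and after every history, each maximizer of $P_{o^\tau}$ is drawn with probability at least $\delta$.

Agents are thus myopic: they care about the current period's pay. Drawing uniformly among all equilibria gives a regular path.

**Example 1.** Let $n=2$ and $X_i=\{0,1\}$, with $f(0,0)=0$, $f(1,0)=f(0,1)=1$ and $f(1,1)=\varepsilon\in(0,1)$. In $G(0,0)$, action 0 pays nothing, while action 1 pays either $1$ or $\varepsilon/2$. The only equilibrium is $(1,1)$, with output $\varepsilon$.

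Now move the reference point to $(1,1)$. The potential is $0$ at $(1,1)$, $1-\varepsilon$ at $(1,0)$ and $(0,1)$, and $1-3\varepsilon/2$ at $(0,0)$. The equilibria are now exactly the two optimal outcomes.

## 3 Convergence of the reference point

**Definition 3.** A reference point $o$ is *settled* if $P_o(x)\le0$ for all $x\in X$.

Since $P_o(o)=0$, a settled point is an equilibrium of its own game. The converse fails, as $o=(0,0)$ shows when $f(x)=x_1x_2$ on $\{0,1\}^2$.

**Theorem 1.** *Output is nondecreasing along every equilibrium path. Along a regular path, almost surely $o^\tau$ is settled for all large $\tau$.*

*Proof.* At an equilibrium $x$ of $G(o)$, no agent gains by returning to $o_i$. Every term in (2) is therefore nonnegative, so $f(x)\ge f(o)$.

Suppose $o$ is not settled. Among the maximizers of $P_o$, choose $x$ that differs from $o$ in the fewest coordinates. Then $x\neq o$, and each agent with $x_i\ne o_i$ contributes a strictly positive term to (2). Hence, at each unsettled date, output rises strictly with conditional probability at least $\delta$. It can rise fewer than $|X|$ times, so the expected number of unsettled dates is at most $|X|/\delta$. ∎

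## 4 Long-run efficiency

### 4.1 Guarantees

For $r\ge1$, define
$$R_{2r-1}=r^2(H_r+H_{r-1}),\qquad R_{2r}=\Big(1+\sqrt{2r(r+1)H_r}\Big)^2 .$$
Thus $R_1=1$, $R_2=9$, $R_3=10$, $R_4=19+6\sqrt2$, $R_5=30$, and $R_k\sim\frac12k^2\ln k$.

**Theorem 2.** *Let $o$ be settled. Then:*

*(a) $f(o)\ge f^*/(nH_n)$;*

*(b) if $f$ has order $k$, then $f(o)\ge f^*/R_k$;*

*(c) if $f$ is submodular, then $f(o)\ge\frac23f^*$.*

Part (b) rests on an extremal problem for polynomials. Write $\Lambda(g)=\int_0^1\frac{g(t)-g(0)}t\,dt$.

**Lemma 2.** *Consider polynomials $g$ of degree at most $k$ that are nonnegative on $[0,1]$.*

*(i) If $\Lambda(g)\le0$, then $g(1)\le R_k\,g(0)$.*

*(ii) Some such $g$ has $g(0)=1$, $g(1)=R_k$, and $\int_0^s\frac{g(t)-1}t\,dt\le0$ for every $s\in[0,1]$.*

*Proof.* See Appendix. ∎

*Proof of Theorem 2.* Let $x$ be optimal. By (1) and nonnegativity, $0\ge P_o(x)\ge f^*/n-H_nf(o)$, which is (a). Part (b) is Lemma 2(i) applied to $g_{o,x}$.

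For (c), put $a_i=(i,x_i)$ and $b_i=(i,o_i)$. In the definition of $g_{o,x}(t)$, agent $i$ supplies exactly one of $a_i$ and $b_i$. Suppose instead that she supplies $a_i$ with probability $t$ and, independently, $b_i$ with probability $1-t$. Given the set $T$ supplied by the others, this lowers the expectation of $F$ by
$$t(1-t)\big[F(T\cup\{a_i\})+F(T\cup\{b_i\})-F(T\cup\{a_i,b_i\})-F(T)\big]\ge0 .$$
Make this change for every agent in turn.

We now use an inequality of Feige, Mirrokni and Vondrák (2011). If $F$ is submodular, and $A(p)$ and $B(q)$ independently sample the elements of sets $A$ and $B$ at rates $p$ and $q$, then
$$\mathbb E F(A(p)\cup B(q))\ge(1-p)(1-q)F(\emptyset)+p(1-q)F(A)+(1-p)qF(B)+pqF(A\cup B).$$
Take $A=\{a_i\}_i$, $B=\{b_i\}_i$, $p=t$ and $q=1-t$. Since $F(A\cup B)\ge F(A)=f^*$, we get $g_{o,x}(t)\ge tf^*+(1-t)^2f(o)$. Substituting in (1) gives $0\ge P_o(x)\ge f^*-\frac32f(o)$. ∎

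### 4.2 Sharpness

No rule for selecting equilibria can improve these guarantees.

**Theorem 3.** *Each constant in Theorem 2 is approached by technologies with a reference point $o$ that is the only equilibrium of $G(o)$. This holds for every $n$ in (a), for every $k$ as $n\to\infty$ in (b), and with two agents in (c).*

*Proof.* **Step 1: binary examples.** Let each agent choose 0 or 1, and identify a profile with the set of agents who choose 1. Consider a technology $\gamma$ whose value on sets of size $s$ is $\gamma_s=\gamma_0+\sum_{j\ge1}d_j\binom sj$. All members of a given group of size $j$ switch with probability $t^j$. So, for $|S|=s$,
$$P_\emptyset(S)=p_s:=\sum_{j\ge1}\frac{d_j}j\binom sj .$$
In each of the following cases $\emptyset$ is settled, and $\gamma_0/\gamma_n$ equals or approaches the required constant.

(a) Take $\gamma_0=1$, $\gamma_n=nH_n$, and $\gamma_s=0$ otherwise. By (1), $p_s\le0$ for $s<n$, and $p_n=0$.

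(b) Let $g(t)=1+\sum_{j=1}^ka_jt^j$ be given by Lemma 2(ii). For $j\le k$ and $n\ge2k$, comparing factors gives
$$\Big|\tbinom sj\big/\tbinom nj-(s/n)^j\Big|\le2k^2s/n^2 .$$
With $C=2k^2\sum_j|a_j|$, put
$$\gamma_s=1+\sum_{j=1}^ka_j\tbinom sj\big/\tbinom nj-\frac{Cs}{n^2}+\frac{2C}n .$$
This technology has order $k$. It satisfies $\gamma_s\ge g(s/n)\ge0$ and $p_s\le\int_0^{s/n}\frac{g(t)-1}t\,dt\le0$. Moreover $\gamma_0\to1$ and $\gamma_n\to R_k$.

(c) Take $n=2$ and $(\gamma_0,\gamma_1,\gamma_2)=(2,\frac32,3)$. Then $p_1=-\frac12$ and $p_2=0$.

**Step 2: uniqueness.** Now give each agent the actions $0,1,2$. Let $s$ count the agents with $x_i\ne0$, and let $e$ count those with $x_i=2$. Put $\tilde f(x)=\gamma_0+\frac es(\gamma_s-\gamma_0)$, reading $e/s$ as $0$ when $s=0$. This is nonnegative, and
$$\tilde f(x)=\gamma_0+\sum_{T\ne\emptyset}d_{|T|}\,\frac{|\{i\in T:x_i=2\}|}{|T|}\;\mathbf 1[x_i\ne0\text{ for all }i\in T].$$
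So $\tilde f$ has order $k$ in case (b). The same expansion shows that its potential from $o=(0,\dots,0)$ is $\frac esp_s$.

Let $f=\tilde f+\eta\sum_i(2-x_i)$ with $\eta>0$, so that $P_o(x)=\frac esp_s-\eta\sum_ix_i$. Since $p_s\le0$, action 1 strictly dominates action 2. When nobody plays 2, action 0 is strictly better than action 1. Hence $o$ is the only equilibrium. Finally, $f(o)=\gamma_0+2n\eta$ and $f^*\ge\gamma_n$, and we let $\eta\to0$.

It remains to check submodularity in case (c). Take items $A_1,A_2,C_1,C_2$ of weight 1 and $B_1,B_2$ of weight $\frac12$. Let agent $i$'s actions $0,1,2$ cover $\{A_{3-i}\}$, $\{C_i\}$ and $\{A_i,B_i\}$, respectively. Then $\tilde f$ is the total weight covered. So $f$ is submodular, and so is $\gamma$, which is the restriction of $\tilde f$ to actions 0 and 2. ∎

## 5 A moving reference point with mistakes

Suppose that within each period, randomly chosen agents revise their actions one at a time. A revising agent chooses each action with probability proportional to $e^{\lambda u_i^o}$, where $\lambda>0$. In a potential game, the stationary law of this process is proportional to $e^{\lambda P_o}$ (Blume, 1993). We assume that periods are long, so that the next reference point is drawn from this law:
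$$K_\lambda(o,x)=\frac{e^{\lambda P_o(x)}}{\sum_{x'\in X}e^{\lambda P_o(x')}} .$$
Let $\pi_\lambda$ be the unique stationary distribution of $K_\lambda$.

**Definition 4.** A reference point $o$ is *stochastically stable* if $\limsup_{\lambda\to\infty}\pi_\lambda(o)>0$.

**Proposition 1.** *Every stochastically stable reference point is settled, and so satisfies the bounds of Theorem 2.*

*Proof.* As $\lambda\to\infty$, $K_\lambda$ converges to the chain that draws uniformly from the maximizers of $P_o$. Every limit point of $\pi_\lambda$ is stationary for that chain. Its paths are regular, so unsettled points are transient by Theorem 1. ∎

### 5.1 Pairwise interactions

**Theorem 4.** *If $f$ is pairwise, the stochastically stable reference points are exactly the optimal outcomes. Moreover, for every $\lambda>0$,*
$$f^*-\sum_o\pi_\lambda(o)f(o)\le\frac{(n+1)\ln|X|}{\lambda}.$$

*Proof.* A quadratic $g$ satisfies $\Lambda(g)=2g(\frac12)-2g(0)$. Therefore
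$$P_o(x)=2M(o,x)-2f(o),\qquad\text{where }M(o,x)=2^{-n}\sum_{S\subseteq N}f(x_S,o_{-S}).\tag{3}$$
The function $M$ is symmetric in $(o,x)$. Let $\nu$ be the distribution on $X\times X$ proportional to $e^{2\lambda M}$. By (3), $K_\lambda(o,\cdot)$ is the conditional law of $x$ given $o$ under $\nu$. By symmetry, both marginals of $\nu$ equal $\pi_\lambda$.

We have $M(o,o)=f(o)$ and $M(o,x)\le f^*-2^{-n}(f^*-f(o))$. Hence $\pi_\lambda(o)\ge|X|^{-2}$ if $o$ is optimal, and $\pi_\lambda(o)\to0$ otherwise.

For the inequality, note that $2\lambda\,\mathbb E_\nu M$ plus the entropy of $\nu$ equals $\ln\sum e^{2\lambda M}$, which is at least $2\lambda f^*$. The entropy is at most $2\ln|X|$, so $f^*-\mathbb E_\nu M\le\ln|X|/\lambda$.

Let $D(s)\ge0$ be the expectation of $f^*-f(x_S,o_{-S})$ when $(o,x)\sim\nu$ and $S$ is a uniformly random set of size $s$. It is quadratic in $s$ and satisfies $D(s)=D(n-s)$. So $D(s)=a+b(s-n/2)^2$ for some $a$ and $b$. The loss to be bounded is $D(0)=a+bn^2/4$, while $f^*-\mathbb E_\nu M=a+bn/4$.

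If $b\le0$, then $D(0)\le a+bn/4$. If $b>0$, then $a+b/4\ge D(\lfloor n/2\rfloor)\ge0$, which gives $D(0)\le(n+1)(a+bn/4)$. ∎

### 5.2 Interactions among three or more agents

The symmetry in (3) fails for cubic polynomials, so a move can be easier in one direction than in the other. The next lemma repeats one such asymmetry many times to produce a steady downward drift.

**Lemma 3.** *Let $n\ge3$ and $\varepsilon>0$. Let $\gamma$ be a binary technology with $\gamma(N)>0$ in which $\emptyset$ is settled. There is a technology $f$ for the same agents, with larger action sets, such that every stochastically stable $o$ satisfies*
$$f(o)<\Big(\frac{\gamma(\emptyset)}{\gamma(N)}+\varepsilon\Big)f^* .$$
*If $\gamma$ has order $k\ge3$, so does $f$. If $\gamma$ is submodular, so is $f$.*

*Proof.* See Appendix. ∎

**Theorem 5.** *The constants of Theorem 2 are sharp even for the best stochastically stable reference point. This holds for every $n\ge3$ in (a), for every $k\ge3$ as $n\to\infty$ in (b), and with three agents in (c).*

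*Proof.* Apply Lemma 3 to the binary technologies in Step 1 of the proof of Theorem 3. In case (c), first add a third agent whose action does not affect output. ∎

For technologies of order $k$, the exact guarantee under rare mistakes therefore drops from $1$ at $k=2$ to $1/10$ at $k=3$.

## 6 A moving reference point with social justice

DPT model social justice by the pay $\alpha u_i^o(x)+(1-\alpha)f(x)/n$, where $1-\alpha$ is a flat tax rate. Fix $\alpha\in(0,1]$ and put $\theta=(1-\alpha)/(n\alpha)$. The taxed game has potential $\alpha Q_o$, where
$$Q_o(x)=P_o(x)+\theta\,[f(x)-f(o)].$$
Define settled and stochastically stable points with $Q$ in place of $P$. The factor $\alpha$ only rescales $\lambda$.

**Theorem 6.** *Let $\alpha\in(0,1]$.*

*(a) If $f$ is pairwise, the stochastically stable reference points are exactly the optimal outcomes.*

*(b) For any $f$, every stochastically stable $o$ is settled and satisfies*
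$$f(o)\ge\frac{f^*}{\alpha nH_n+1-\alpha}.$$
*For every $n\ge3$, this constant is sharp even for the best stochastically stable point.*

*Proof.* We may assume $\theta>0$.

(a) By (3), $Q_o(x)$ differs from $2M(o,x)+\theta[f(o)+f(x)]$ by a function of $o$ alone. This last expression is symmetric. It attains its maximum $(2+2\theta)f^*$ at $(o,o)$ when $o$ is optimal, and never when $o$ is not. The first part of the proof of Theorem 4 now applies.

(b) Let $x$ maximize $Q_o$, with value $q\ge0$. Put $p(t)=\int_0^t\frac{g_{o,x}(s)-f(o)}s\,ds$. When each agent switches from $o$ to $x$ with probability $t$, the expectation of $Q_o$ is $p(t)+\theta tp'(t)$. This is at most $q$, so
$$\big(t^{1/\theta}p(t)\big)'\le q\,\big(t^{1/\theta}\big)' .$$
Integrating gives $p(1)\le q$. If $q>0$, the displayed inequality is strict for small $t>0$, so $p(1)<q$.

Since $\theta[f(x)-f(o)]=q-p(1)$, moving to a maximizer never lowers output, and it raises output strictly from an unsettled point. As in Proposition 1, stochastically stable points are settled. For such a point $o$ and an optimal $x$,
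$$0\ge Q_o(x)\ge(1/n+\theta)f^*-(H_n+\theta)f(o),$$
which is the stated bound.

For sharpness, take $\gamma_0=1$, $\gamma_n=\alpha nH_n+1-\alpha$, and $\gamma_s=0$ otherwise. Then $\emptyset$ is settled. Apply Lemma 3, which the Appendix proves for every $\theta\ge0$. ∎

DPT show that, for a given technology, a high enough tax rate makes some optimal outcome an equilibrium. Theorem 6 shows that with three or more agents, no single rate below one secures long-run optimality for all technologies.

## 7 An application: teamwork with private costs

As in DPT's teamwork application, let worker $i$ bear an effort cost $c_i(x_i)$, so that her utility is $u_i^o(x)-c_i(x_i)$. The firm observes actions and knows $f$, but it need not know the costs. Welfare is $f_c(x)=f(x)-\sum_ic_i(x_i)$.

**Corollary 1.** *Suppose $f$ is pairwise and there is no tax. For all cost functions, the stochastically stable reference points of the team are exactly the maximizers of welfare.*

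*Proof.* The game has potential $P_o(x)-\sum_i[c_i(x_i)-c_i(o_i)]$. This is (1) evaluated for $f_c$. After adding a constant, $f_c$ is a pairwise technology, and Theorem 4 applies. ∎

By contrast, no fixed budget-balanced scheme makes the first best an equilibrium for all costs. The argument is a standard one, in the spirit of Holmström (1982). Let $f(x)=x_1x_2$ on $\{0,1\}^2$, let effort cost $c_i>0$, and let pay satisfy $\phi_1+\phi_2=f$.

Supporting $(1,1)$ whenever $c_1+c_2<1$ requires $\phi_1(1,1)-\phi_1(0,1)\ge1$. Supporting $(0,0)$ whenever $c_1+c_2>1$ requires $\phi_1(1,0)-\phi_1(0,0)\le0$. So the cross difference of $\phi_1$ is at least 1, and the same holds for $\phi_2$. But these must sum to the cross difference of $f$, which is 1.

## 8 Contributions to the closely related literature

The pay scheme, its taxed version, and the idea of choosing the reference point come from DPT. Rewarding improvement over the previous period is a familiar device in regulation (Sappington and Sibley, 1988). We are not aware of an earlier analysis of Shapley pay in which the reference point follows the outcome.

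Our guarantees belong to the literature on the efficiency of sharing rules. For monotone submodular welfare, the bound $1/2$ goes back to Vetta (2002). Augustine et al. (2010) show that it is asymptotically tight for Shapley sharing, even at the best equilibrium. Marden and Wierman (2013) prove a similar limit for budget-balanced rules in resource allocation games. Both papers make the optimum an equilibrium by paying agents according to their order of arrival, while the guarantee for an arbitrary equilibrium remains $1/2$. Our bound $2/3$ uses no priority order, and it holds in the long run from every starting point when equilibria are drawn at random.

Klimm and Schmand (2014) obtain the factor $nH_n$ for the price of stability of Shapley *cost* sharing. The short proof of Theorem 2(a) is the same kind of potential comparison, although Example 1 shows that no such bound holds for output under a fixed reference point. Lemma 2 uses the classical quadrature method of Chebyshev and Markov.

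Stochastic stability is used here as in Young (1993). Pairwise interaction is known to make *simultaneous* logit updating reversible (Peretto, 1984), and Auletta et al. (2012) show that it characterizes reversibility for that process. Theorem 4 uses the same kind of symmetry for a different chain. Simultaneous updating need not select optimal outcomes. Our chain does, because the Shapley weights turn the symmetric function $M$ into an average of actual outputs.

## 9 Conclusion

With nonnegative output and regular equilibrium selection, a reference point that follows the status quo gives fair pay efficiency guarantees that a fixed reference point lacks. We have determined these guarantees exactly for general, bounded-order, and monotone submodular technologies. Rare logit mistakes raise them to full efficiency under pairwise interactions, and leave them unchanged once three agents can interact.

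These are long-run results for myopic agents. We have not shown that convergence is fast, nor studied agents who anticipate how their actions move the next reference point.

## Appendix

### Proof of Lemma 2

We use three classical facts (Szegő, 1975; Davis and Rabinowitz, 1984).

- **Jacobi polynomials.** The polynomial $q_r(t)=P^{(1,0)}_{r-1}(2t-1)$ has degree $r-1$ and is orthogonal to all polynomials of lower degree for the weight $1-t$ on $[0,1]$. Its zeros are simple and lie in $(0,1)$. Also $q_r(1)=r$, $q_r(0)=(-1)^{r-1}$, and $-q_r'(0)/q_r(0)=r^2-1$.
- **Radau quadrature.** There are weights $\omega_j>0$ at the zeros $t_j$ of $q_r$ such that $\int_0^1h=h(1)/r^2+\sum_j\omega_jh(t_j)$ for every polynomial $h$ of degree at most $2r-2$.
- **Markov–Lukács.** A polynomial of degree $2r$ that is nonnegative on $[0,1]$ equals $A^2+t(1-t)B^2$, with $\deg A\le r$ and $\deg B\le r-1$.

Apply the quadrature to $(g(t)-g(0))/t$. For $\deg g\le2r-1$,
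$$\Lambda(g)=\frac{g(1)}{r^2}+\sum_j\frac{\omega_j}{t_j}g(t_j)-W_r\,g(0),\qquad W_r=\frac1{r^2}+\sum_j\frac{\omega_j}{t_j}.\tag{4}$$
Evaluating $\Lambda(q_rq_{r+1})$ by (4), once with index $r$ and once with index $r+1$, gives
$$\frac{r+1}r+W_r=\frac r{r+1}+W_{r+1}.$$
Since $W_1=1$, it follows that
$$W_r=H_r+H_{r-1},\qquad\Lambda(q_r^2)=1-W_r,\qquad\Lambda(q_rq_{r+1})=1+2H_r.\tag{5}$$
The trapezoid rule overestimates $\int_1^r dt/t$, so $W_r\ge1+2\ln r$.

**Step 1: $k=2r-1$.** Part (i) follows from (4). The polynomial $g=(1+(W_r-1)t)\,q_r^2$ is nonnegative on $[0,1]$ and has $g(0)=1$, $g(1)=R_k$ and $\Lambda(g)=0$.

**Step 2: $k=2r$.** For $q=aq_{r+1}-bq_r$, put
$$u=(-1)^rq(0)=a+b,\qquad v=q(1)=(r+1)a-rb .$$
Every pair $(u,v)$ arises in this way. Expanding with (5) gives
$$\Lambda(q^2)=\frac{(ra-(r+1)b)^2}{r(r+1)}-2H_r(a+b)^2=\frac{(v-u)^2}{r(r+1)}-2H_ru^2 .$$

Any $A$ of degree at most $r$ equals $q+t(1-t)z$, with $q$ as above and $\deg z\le r-2$. By orthogonality, $\Lambda(A^2)=\Lambda(q^2)+\int_0^1t(1-t)^2z^2\,dt\ge\Lambda(q^2)$. Also $\Lambda(t(1-t)B^2)\ge0$. Hence every nonnegative $g$ of degree $2r$, and by continuity of lower degree, satisfies
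$$\Lambda(g)\ge\frac{\big(\sqrt{g(1)}-\sqrt{g(0)}\big)^2}{r(r+1)}-2H_r\,g(0).$$
This proves (i). With $u=1$ and $v=\sqrt{R_k}$, the polynomial $g=q^2$ has $g(0)=1$, $g(1)=R_k$ and $\Lambda(g)=0$.

**Step 3: part (ii).** Let $g$ be the polynomial found in Step 1 or Step 2, and put $p(s)=\int_0^s\frac{g(t)-1}t\,dt$. If $k=1$, then $g\equiv1$. So assume $k\ge2$, and put $\rho=\lfloor k/2\rfloor+1$ and $\mu=R_k/\rho^2$.

On $(0,1]$, the function $g(t)/t$ dominates a nonnegative polynomial of degree at most $2\rho-2$ whose value at 1 is $R_k$. This polynomial is $W_rq_r^2$ for odd $k$, and $g$ for even $k$. Radau quadrature on $[s,1]$ therefore gives $\int_s^1g(t)\,dt/t\ge\mu(1-s)$. Since $p(1)=0$,
$$p(s)\le\ln(1/s)-\mu(1-s).\tag{6}$$

It suffices to find $\sigma\ge\rho^2$ such that
$$g\le1\text{ on }[0,1/\sigma]\qquad\text{and}\qquad\mu\ge\ln\sigma+1/\rho.\tag{7}$$
The first condition gives $p\le0$ on $[0,1/\sigma]$. For $1/\sigma\le s<1$, the decreasing function $\ln(1/s)/(1-s)$ is at most
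$$\ln\sigma+\frac{\ln\sigma}{\sigma-1}\le\ln\sigma+\sigma^{-1/2}\le\mu,$$
so (6) gives $p(s)\le0$.

*Odd $k$.* Here $\rho=r$, and we take $\sigma=r^2$. The zeros of $q_r$ satisfy $\sum_j1/t_j=r^2-1$, so they all exceed $1/\sigma$. On $[0,1/\sigma]$,
$$g(t)=(1+(W_r-1)t)\prod_j(1-t/t_j)^2\le e^{(W_r-1)t-2(r^2-1)t}\le1,$$
because $W_r\le2r-1$. Also $\mu=W_r\ge\ln\sigma+1$. This proves (7).

*Even $k$.* Here $\rho=r+1$ and $v=1+\sqrt{2r\rho H_r}\ge\rho+1$. By orthogonality, $q$ changes sign at least $r-1$ times in $(0,1)$. Since $q(0)=(-1)^r$ and $q(1)>0$, it does so exactly $r$ times. Let $\sigma$ be the sum of the reciprocals of these zeros. Using $a+b=1$ and $v=\rho-(2r+1)b$,
$$\sigma=-\frac{q'(0)}{q(0)}=a(\rho^2-1)+b(r^2-1)=\rho^2+v-\rho-1\ge\rho^2 .$$
All zeros of $q$ are at least $1/\sigma$, so $g\le1$ on $[0,1/\sigma]$. Finally,
$$\mu=2H_r-\frac{2H_r}\rho+\frac{2v-1}{\rho^2},\qquad\ln\sigma\le2\ln\rho+\frac{v-\rho-1}{\rho^2},$$
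and $2\ln\rho\le W_\rho-1=2H_r+1/\rho-1$. Since $2H_r\le\rho$, we obtain
$$\mu-\ln\sigma\ge1-\frac{2H_r}\rho+\frac v{\rho^2}\ge\frac1\rho .$$
This proves (7). ∎

### Proof of Lemma 3

We work with $Q$ for an arbitrary $\theta\ge0$. The untaxed case is $\theta=0$. Write $Q^\varphi$ for $Q$ computed from a real function $\varphi$ in place of $f$; it is linear in $\varphi$. A *mixture* of $x$ and $x'$ is a profile $(x'_S,x_{-S})$.

We use the fact that stochastically stable points are settled. This was shown in Proposition 1 and in the proof of Theorem 6(b), without using the present lemma. Put $\Delta(x,x')=\max Q_x-Q_x(x')$. Then
$$|X|^{-1}e^{-\lambda\Delta(x,x')}\le K_\lambda(x,x')\le e^{-\lambda\Delta(x,x')}.\tag{8}$$

**Step 1: construction.** Fix $m\ge1$. Each agent $i$ chooses a *level* $y_i\in\{0,\dots,m\}$. Agents 1, 2 and 3 also choose *marks* $z_1,z_2,z_3\in\{0,\dots,m\}$. Write $x=(y,z)$ and $\bar h=(h,h,h)$, and let $y\wedge j$ be the vector with coordinates $\min(y_i,j)$. Define
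$$\Gamma(y)=\sum_{l=1}^m\gamma(\{i:y_i\ge l\}),\qquad V(x)=|\{i:y_i>z_1+1\}| .$$
Up to normalization, $\Gamma$ is the extension of $\gamma$ studied by Lovász (1983). Let $U(z)=1$ if exactly one mark equals $\max z$, and $U(z)=0$ otherwise. With $c=\max_{S,T}|Q^\gamma_S(T)|$ and $b=12c+1$, put
$$f=\Gamma-bU-2bV+C .$$
The constant $C\ge(2n+1)b$ is fixed in Step 6 and does not depend on $m$. The penalty $V$ makes the marks act as a ceiling on levels. The penalty $U$ makes that ceiling easier to lower than to raise.

**Step 2: basic estimates.** The quantity $Q^\Gamma_y(y')$ is a sum over $l$ of terms $Q^\gamma_S(T)$, with $S=\{i:y_i\ge l\}$ and $T=\{i:y'_i\ge l\}$. Since $\emptyset$ is settled for $\gamma$,
$$Q^\Gamma_y(y')\le Q^\Gamma_y(y'\wedge j)\qquad\text{whenever }\max y\le j.\tag{9}$$

Next, put $J(z,z')=Q^{-U}_z(z')$ and $h=\max z$. If $\max z'>h$, let $T=\{i\le3:z_i'>h\}$. A mixture has $U=1$ whenever exactly one member of $T$ switches. In the integral (1), this event has weight $\int_0^1|T|(1-t)^{|T|-1}dt=1$. The event that at least one of the three agents switches has weight $H_3=\frac{11}6$. Consequently:

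- If $U(z)=0$, then $J(z,\bar h)=0$ and $J(z,z')\le0$ for all $z'$. If also $\max z'>h$, then $J(z,z')\le-1$.
- If $U(z)=1$, then $J(z,\bar h)=\int_0^1\frac{1-(1-t)^2}t\,dt+\theta=\frac32+\theta$, and $J(z,z')\le\frac{11}6+\theta$ for all $z'$. If also $\max z'>h$, then $J(z,z')\le\frac56+\theta$.

In both cases $J(z,z')\ge-\frac{11}6-\theta$, and
$$J(z,z')-J(z,\bar h)\le\begin{cases}\ \ \,1/3&\text{always,}\\-2/3&\text{if }\max z'>h.\end{cases}\tag{10}$$
A mixture of $\bar h$ and $\overline{h-1}$ has $U=1$ exactly when two marks are lowered. Therefore
$$J(\bar h,\overline{h-1})=-\int_0^13t(1-t)\,dt=-\tfrac12.\tag{11}$$

**Step 3: settled points have $U=V=0$.** If $V(x)>0$, then
$$Q_x(y,\bar m)\ge2b(1+\theta)-b\big(\tfrac{11}6+\theta\big)>0 .$$
If $V(x)=0$ and $U(z)=1$, then $Q_x(y,\bar h)=b(\frac32+\theta)>0$, where $h=\max z$.

**Step 4: raising the ceiling is costly.** Let $A_j=\{x:V(x)=0,\ \max z\le j\}$. We claim that
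$$\Delta(x,x')\ge2b/3\qquad\text{for }x\in A_j,\ x'\notin A_j.\tag{12}$$
Write $x=(y,z)$, $x'=(y',z')$ and $h=\max z$. We compare $x'$ with $x^\circ=(y'\wedge(z_1+1),\bar h)$.

By (9), the $\Gamma$-part of $Q_x(x')$ is at most that of $Q_x(x^\circ)$. Every mixture of $x$ and $x^\circ$ has $V=0$, so the $V$-part of $Q_x(x^\circ)$ is zero. The $V$-part of $Q_x(x')$ is nonpositive.

If $\max z'>j$, then (10) gives (12). Otherwise $y_i'>z_1'+1$ for some $i$. Then $V\ge1$ whenever agents 1 and $i$ switch, which has probability at least $t^2$. The $V$-part of $Q_x(x')$ is thus at most $-b$. By (10), the $U$-part recovers at most $b/3$, and (12) follows.

**Step 5: lowering the ceiling is cheaper.** Suppose that $x=(y,z)$ is stochastically stable and that $h=\max z\ge1$. By Step 3, $U(z)=V(x)=0$, so $\max y\le h+1$. Put
$$x^1=(y,\bar h),\qquad x^2=(y\wedge h,\bar h),\qquad x^3=(y\wedge h,\overline{h-1}).$$
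Since $Q_x(x^1)=0$, we have $\Delta(x,x^1)=0$. By (8), $\pi_\lambda(x^1)\ge\pi_\lambda(x)/|X|$. So $x^1$ is stochastically stable, and hence settled.

The move from $x^1$ to $x^2$ affects only the term $l=h+1$ of $\Gamma$. Hence $\Delta(x^1,x^2)\le c$.

Both penalties vanish at $x^2$. So, for any $x'=(y',z')$, (9) gives
$$Q_{x^2}(x')\le Q^\Gamma_{y\wedge h}(y'\wedge h)\le Q^\Gamma_y(y'\wedge h)+c=Q_{x^1}(y'\wedge h,\bar h)+c\le c .$$
All mixtures of $x^2$ and $x^3$ have $V=0$, so (11) gives $Q_{x^2}(x^3)=-b/2$. Hence $\Delta(x^2,x^3)\le c+b/2$.

Now $x^2\notin A_{h-1}$ and $x^3\in A_{h-1}$. Under $\pi_\lambda$, the probability flow into $A_{h-1}$ equals the flow out of it. By (8) and (12),
$$\pi_\lambda(x^1)\,|X|^{-2}e^{-\lambda(2c+b/2)}\le\pi_\lambda(x^2)K_\lambda(x^2,x^3)\le|X|\,e^{-2\lambda b/3}.$$
Because $b>12c$, this forces $\pi_\lambda(x^1)\to0$, a contradiction.

**Step 6: conclusion.** Every stochastically stable point $o$ therefore has $z=\bar0$ and $V=0$, so all of its levels are at most 1. Comparing with the profile in which all levels and marks equal $m$,
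$$\frac{f(o)}{f^*}\le\frac{(m-1)\gamma(\emptyset)+\max\gamma+C}{m\gamma(N)+C}.$$
The right side tends to $\gamma(\emptyset)/\gamma(N)$ as $m\to\infty$. The function $\Gamma$ inherits the order of $\gamma$, while $U$ has order 3 and $V$ has order 2.

It remains to choose $C$ and to check submodularity. If $\gamma$ is represented by a set function $F$, the $l$-th term of $\Gamma$ is represented by applying $F$ to the image of a set under the map $(i,x_i)\mapsto(i,\mathbf 1[y_i\ge l])$. This is again nonnegative, nondecreasing and submodular.

For the penalties, we use the standard device of adding a concave function of cardinality (see, for example, Feldman, Gravin and Lucier, 2015). Put $L=(2n+1)b$. For a set $A$ of agent–action pairs, let $\psi(A)=-bU(z)-2bV(x)$ if $A$ is the set of pairs of a profile $x=(y,z)$, and let $\psi(A)=0$ otherwise. Then $-L\le\psi\le0$. Define
$$\kappa(a)=2L\sum_{j=0}^{a-1}\max(n+1-j,\,0).$$

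At sets of size at most $n$, the function $\kappa(|A|)$ has first differences at least $2L$ and second differences equal to $-2L$. The corresponding differences of $\psi$ are at most $L$ and $2L$ in absolute value. At larger sets, all these differences vanish. So $\kappa(|A|)+\psi(A)$ is nondecreasing and submodular, and it is zero at the empty set. Taking $C=\kappa(n)\ge L$ completes the proof. ∎
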